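# Worst-Case Signal-to-Noise Threshold for Support Stability of Group Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper quantifies the signal-to-noise ratio at which the group Lasso recovers the block support of a signal under bounded noise, when the identifiability criterion holds with a margin $\gamma$. We give an explicit window of regularization parameters, which also covers non-injective active submatrices under two conditions necessary for noiseless recovery. Under mild restrictions on the parameters, the resulting threshold is optimal in the worst case up to absolute constants, even if an oracle tunes the regularization. Its leading term is $2\omega\nu^2\sqrt s/(\gamma^2\sigma^3)$. Here $s$ is the number of active blocks, $\sigma$ bounds the nonzero singular values of the active submatrix from below, $\nu$ bounds the inactive blocks, and $\omega\leqslant1/4$ is an explicit function of the condition number. This constant is exact when $\gamma\sigma/\nu$ and $\sigma/(\nu\sqrt s)$ tend to zero, the other parameters being fixed and $\omega>0$. Without injectivity, the worst-case threshold also grows like the square root of the dynamic range of the signal.**

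## I. Group Lasso Regularization

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into blocks, and write
$$\|x\|_{1,2}=\sum_{b\in\mathcal B}\|x_b\|,\qquad \|x\|_{\infty,2}=\max_{b\in\mathcal B}\|x_b\|.$$
Norms without subscript are Euclidean or spectral. A nonzero signal $x^0\in\mathbb R^N$ is observed through $y=\Phi x^0+w$, where $\Phi\in\mathbb R^{d\times N}$ and the noise $w$ is arbitrary. The group Lasso [2] estimates it by
$$(\mathcal P_\lambda(y))\qquad x^\star\in\operatorname*{argmin}_x\ \tfrac12\|y-\Phi x\|^2+\lambda\|x\|_{1,2}.$$

Golbabaee and Peyré [1] proved that, under an identifiability criterion and an injectivity assumption, a suitable $\lambda$ recovers the block support of $x^0$ once the signal-to-noise ratio exceeds some constant. Our objective is to determine that constant.

## II. Support Stability

*a) Main Contribution:* Let $I$ be the set of blocks on which $x^0$ is nonzero, $s=|I|$, and $T=\min_{b\in I}\|x^0_b\|$. Let $u=(x_b^0/\|x_b^0\|)_{b\in I}$ collect the block directions. With $\Phi_I^+$ the Moore–Penrose inverse, the criterion of [1] is
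$$\mathbf{IC}(x^0)=\|\Phi_{I^c}^*\Phi_I^{+,*}u\|_{\infty,2}.$$
For a vector $k$ indexed by $I$, its tangential part is $k^{\tan}=(k_b-\langle k_b,u_b\rangle u_b)_{b\in I}$.

Our assumptions involve numbers $0<\sigma\leqslant\nu$, $\kappa\geqslant1$, $\gamma\in(0,1]$, $D\geqslant1$ and $\alpha\in(0,1]\cup\{\infty\}$.

- **(A1)** The nonzero singular values of $\Phi_I$ lie in $[\sigma,\kappa\sigma]$, and $\|\Phi_b\|\leqslant\nu$ for $b\notin I$.
- **(A2)** $u\in\operatorname{Im}\Phi_I^*$ and $\mathbf{IC}(x^0)\leqslant1-\gamma$.
- **(A3)** $\|k^{\tan}\|\geqslant\alpha\|k\|$ for all $k\in\operatorname{Ker}\Phi_I\setminus\{0\}$, and $\|x^0\|_{\infty,2}\leqslant DT$.

The value $\alpha=\infty$ means that $\Phi_I$ is injective. In that case $u\in\operatorname{Im}\Phi_I^*$ is automatic, $\sqrt D/\alpha=0$, and $D$ plays no role.

In general, some $\alpha>0$ exists exactly when the $s$ vectors $\Phi_bx_b^0$ are linearly independent. This independence and the condition $u\in\operatorname{Im}\Phi_I^*$ are both necessary for $x^0$ to be the unique minimizer of $\|x\|_{1,2}$ subject to $\Phi x=\Phi x^0$.

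We set
$$\kappa_0=\min(\kappa,2),\qquad \omega=\frac{\kappa_0-1}{\kappa_0^2},\qquad \Lambda=1+\frac{4\sqrt D}{\alpha}.$$

*Theorem 1: Assume (A1)–(A3), $\|w\|\leqslant\varepsilon$ and $\lambda>0$. Define*
$$F=\frac\varepsilon\sigma+\frac{2\omega\sqrt s\,\lambda}{\sigma^2},\qquad \tau=T-\frac\lambda{\sigma^2}-\Lambda F.$$
*If $\tau>0$ and*
$$\Big(\frac\varepsilon\lambda\Big)^2+\Big(\frac{\varepsilon+\omega\sqrt s\,\lambda/\sigma}{\sigma^2\tau}\Big)^2<\Big(\frac\gamma\nu\Big)^2,\tag{1}$$
*then $\mathcal P_\lambda(y)$ has a unique solution $x^\star$, its block support is $I$, and*
$$\|x^\star-x^0\|_{\infty,2}\leqslant\frac{\lambda}{\sigma^2}+\Lambda F,\qquad \|x^\star-x^0\|\leqslant\frac{\sqrt s\,\lambda}{\sigma^2}+\Lambda F.$$

This contains the theorem of [1]. Indeed, suppose $c_I\varepsilon<\lambda<\tilde c_IT$, with
$$c_I=\frac{2\nu}\gamma,\qquad \frac1{\tilde c_I}=\frac{4(1+\omega\sqrt s)}{\sigma^2}\Big(\Lambda+\frac\nu{\gamma\sigma}\Big).$$
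Then $\tau\geqslant T/2$, and both ratios on the left of (1) are below $\gamma/(2\nu)$.

To discuss optimality, let $\mathcal C$ be the class of all problems $(\mathcal B,\Phi,x^0)$, of any dimensions, that have $s$ active blocks and satisfy (A1)–(A3). Let $R^\star$ be the infimum of the $R>0$ with the following property: for every problem in $\mathcal C$ and every $w$ with $R\|w\|\leqslant T$, some $\lambda>0$ gives a solution of $\mathcal P_\lambda(y)$ with block support $I$. Here $\lambda$ may depend on $x^0$ and $w$. Put $\xi=\sigma/(\nu\sqrt s)$ and
$$R_1=\frac{2\omega\nu^2\sqrt s}{\gamma^2\sigma^3},\qquad R_2=\frac\nu{\gamma\sigma^2},\qquad R_3=\frac{\sqrt D}\alpha\Big(\frac1\sigma+\frac{\omega\nu\sqrt s}{\gamma\sigma^2}\Big).$$

*Theorem 2: (i) For all values of the parameters,*
$$(1-13\xi)R_1\ \leqslant\ R^\star\ \leqslant\ R_+:=\Big(1+\sqrt2\,\frac{\gamma\sigma}\nu\Big)R_1+4R_2+12R_3.$$
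*If $\varepsilon>0$ and $T\geqslant R_+\varepsilon$, Theorem 1 applies with $\lambda=\sqrt2\,\nu\varepsilon/\gamma$.*

*(ii) Suppose $\xi\leqslant1/26$. If $\alpha<\infty$, suppose also $\alpha\leqslant1/2$, $s\geqslant4$ and $D\geqslant4$. Then*
$$\tfrac1{50}(R_1+R_2+R_3)\leqslant R^\star\leqslant12\,(R_1+R_2+R_3).$$

*(iii) Fix $\kappa>1$, $\alpha$ and $D$, and let $\xi\to0$ and $\gamma\sigma/\nu\to0$. Then $R^\star/R_1\to1$. Moreover, fix $X,Y>0$ and define $\lambda$ and $\varepsilon$ by*
$$X=\frac{\nu\varepsilon}{\gamma\lambda},\qquad Y=\frac{\omega\nu\sqrt s\,\lambda}{\gamma\sigma^3T}.\tag{2}$$
*If $X^2+Y^2<1$, Theorem 1 eventually applies to every problem in $\mathcal C$. If $X^2+Y^2>1$, there are eventually a problem in $\mathcal C$ and a noise of norm $\varepsilon$ for which no solution has block support $I$.*

In the limit of (iii), the admissible region is therefore a quarter disc in the variables $(X,Y)$. The constant stops growing at condition number $2$: for every $\kappa\geqslant2$,
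$$R^\star\sim\frac{\nu^2\sqrt s}{2\gamma^2\sigma^3}.$$

The three terms have distinct causes.

- $R_1$ comes from the rotation of the active blocks. This rotation does not occur for the Lasso.
- $R_2$ comes from ordinary shrinkage.
- $R_3$ comes from the kernel of $\Phi_I$. In the example that produces it, $\Phi$ and $u$ do not depend on $D$. So without injectivity, a threshold on $T/\|w\|$ that depends only on $\Phi$ and $u$ need not exist.

These statements concern the worst problem of a class, and a given problem may tolerate more noise. We do not optimize the numerical factors in front of $R_2$ and $R_3$.

*b) Previous and Related Works:* The criterion is due to Fuchs [3] for the Lasso, and to Bach [4] and Eldar and Rauhut [5] for blocks. Bach also observed that the rotation of the blocks matters when $\mathbf{IC}(x^0)=1$, a case not treated here.

The closest result is [1]. Its proof bounds the rotation by a product of two block operator norms. Expressed through $\sigma$ and $\nu$, this gives a sufficient ratio of order $\nu^2s/(\gamma^2\sigma^3)$, a factor $\sqrt s$ above $R_1$. The result was extended to partly smooth regularizers in [6], [7], and enlarged supports are studied in [8].

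Poon and Peyré [9] prove support stability of the group Lasso under a weakened injectivity assumption, so we do not claim the qualitative extension to non-injective $\Phi_I$ as new. Independence of the vectors $\Phi_bx_b$ appears in [10], and linear error rates beyond restricted injectivity are characterized in [11]. Other non-asymptotic guarantees use a stronger criterion that is uniform over the directions [12], or random signals [13]. To our knowledge, the matching lower bounds, the exact constant and the dynamic-range term are new.

The proof starts from the restricted problem, as in [1]. It uses the identity behind the Dunkl–Williams inequality [14], and Lemma 1 rests on an inequality of Shisha–Mond type [15].

## III. Sketch of the Proof

We solve the problem restricted to $I$ and call $v$ the subgradient at the solution. Monotonicity of the subdifferential bounds the tangential displacement of the blocks. Assumption (A3) turns this into a bound on the component in $\operatorname{Ker}\Phi_I$, so that no active block vanishes.

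Then $v-u$ is orthogonal to $v+u$, and the motion of the dual certificate reduces to a problem in a plane. Part of this motion only contracts the certificate and is harmless. The rest is bounded by a $2\times2$ inequality, whose optimal constant is $\omega$. It is orthogonal to the noise outside $\operatorname{Im}\Phi_I$, which explains the sum of squares in (1).

The lower bounds come from three explicit designs, each analyzed for all $\lambda>0$. Complete proofs follow the references.

# Proofs of Theorems 1 and 2

## I. Notations

Write $t_b=\|x_b^0\|$ and $M=\Phi_I^+\Phi_I^{+,*}=(\Phi_I^*\Phi_I)^+$. The matrix $M$ maps $\operatorname{Im}\Phi_I^*$ to itself, and its spectrum there lies in $[(\kappa\sigma)^{-2},\sigma^{-2}]$. Let $w^\perp$ be the component of $w$ orthogonal to $\operatorname{Im}\Phi_I$.

Let $\hat x$ be any minimizer of $\frac12\|y-\Phi_Ix_I\|^2+\lambda\|x_I\|_{1,2}$, and set
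$$p=\frac{y-\Phi_I\hat x}\lambda,\qquad v=\Phi_I^*p,\qquad \hat t_b=\|\hat x_b\|.$$
Optimality means that $\|v_b\|\leqslant1$ and $\hat x_b=\hat t_bv_b$ for all $b\in I$. In particular, $\|v_b\|=1$ whenever $\hat t_b>0$. Since $\lambda p=\Phi_I(x_I^0-\hat x)+w$, we have
$$p=\Phi_I^{+,*}v+\frac{w^\perp}\lambda,\tag{3}$$
$$\hat x-x^0_I=\Phi_I^+w-\lambda Mv+k,\qquad k\in\operatorname{Ker}\Phi_I.\tag{4}$$
The extension of $\hat x$ by zero solves $\mathcal P_\lambda(y)$ if and only if $\|\Phi_b^*p\|\leqslant1$ for all $b\notin I$.

*Lemma 1: If a symmetric $2\times2$ matrix $G$ has its spectrum in $[(\kappa\sigma)^{-2},\sigma^{-2}]$, then*
$$\sqrt{\frac{\det G}{G_{11}}}\leqslant\frac1\sigma,\qquad |G_{12}|\sqrt{\frac{\det G}{G_{11}}}\leqslant\frac\omega{\sigma^3}.$$

*Proof:* The first bound follows from $\det G/G_{11}\leqslant G_{22}$. For the second, write the eigenvalues as $a^2$ and $a^2/r^2$, with $0<a\leqslant1/\sigma$ and $1\leqslant r\leqslant\kappa$. The trace and the determinant give
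$$\frac{G_{12}^2}{G_{11}}=a^2+\frac{a^2}{r^2}-\Big(G_{11}+\frac{a^4}{r^2G_{11}}\Big)\leqslant a^2\Big(1-\frac1r\Big)^2.$$
Hence $|G_{12}|\sqrt{\det G/G_{11}}\leqslant a^3(r-1)/r^2$. The function $(r-1)/r^2$ increases on $[1,2]$ and decreases afterwards, so its maximum on $[1,\kappa]$ is $\omega$. ∎

## II. Proof of Theorem 1

Put $\Delta=v-u$. By (A2), $\Delta\in\operatorname{Im}\Phi_I^*$. For any real $r$, expanding both sides gives
$$\langle\Delta_b,\,rv_b-t_bu_b\rangle=\frac{r+t_b}2\|\Delta_b\|^2+\frac{t_b-r}2\big(1-\|v_b\|^2\big).\tag{5}$$

*a) No active block vanishes:* Let $\mu=\frac12(\sigma^{-2}+(\kappa\sigma)^{-2})$. On $\operatorname{Im}\Phi_I^*$, the norm of $M-\mu\,\mathrm{Id}$ is at most $(1-\kappa^{-2})/(2\sigma^2)\leqslant2\omega/\sigma^2$. Since $\|v\|\leqslant\sqrt s$, the vector
$$f=\Phi_I^+w-\lambda(Mv-\mu v)$$
satisfies $\|f\|\leqslant F$. By (4),
$$z:=\hat x+\lambda\mu v-x_I^0=f+k,\qquad z_b=r_bv_b-t_bu_b,\qquad r_b=\hat t_b+\lambda\mu.$$

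We claim that $\|k\|\leqslant(\Lambda-1)F$. This is clear if $\Phi_I$ is injective. Otherwise $\alpha\leqslant1$, and $\tau>0$ implies
$$\lambda\mu<T,\qquad \frac FT<\frac1\Lambda\leqslant\frac\alpha{4+\alpha}.\tag{6}$$
If $\|v_b\|<1$, then $r_b=\lambda\mu<t_b$. So the last term of (5) is nonnegative for $r=r_b$ and every $b$. Summing over $b$ and using $\Delta\perp k$,
$$\tfrac12\sum_{b\in I}(r_b+t_b)\|\Delta_b\|^2\leqslant\langle\Delta,f\rangle\leqslant F\|\Delta\|.$$
Consequently,
$$\|\Delta\|\leqslant\frac{2F}T<\frac\alpha2,\qquad \sum_{b\in I}r_b\|\Delta_b\|^2\leqslant\frac{4F^2}T.\tag{7}$$

We have $z_b^{\tan}=r_b\Delta_b^{\tan}$. Also $r_b\leqslant DT+\|z\|$: either $\|v_b\|=1$ and $r_b=\|t_bu_b+z_b\|$, or $r_b<T$. Therefore
$$\|z^{\tan}\|\leqslant2F\sqrt{D+\|z\|/T}\leqslant2F\sqrt D+\frac FT\|z\|.$$
With (A3) and (6), this yields
$$\alpha\|k\|\leqslant\|z^{\tan}\|+F\leqslant3F\sqrt D+\frac\alpha{4+\alpha}\big(F+\|k\|\big).$$
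Rearranging gives $\alpha(3+\alpha)\|k\|\leqslant4(3+\alpha)F\sqrt D$, which proves the claim.

Thus $\|z\|\leqslant\Lambda F$. Since $\hat x-x_I^0=z-\lambda\mu v$ and $\mu\leqslant\sigma^{-2}$, both error bounds of the theorem hold for $\hat x$. The first one gives $\hat t_b\geqslant\tau>0$ for all $b\in I$.

*b) Motion of the certificate:* All the $v_b$ are now unit vectors. So $\bar u=(u+v)/2$ is orthogonal to $\Delta$, and $\|\bar u\|\leqslant\sqrt s$. Apply (5) with $r=\hat t_b$, then use (4) and $v=\bar u+\Delta/2$:
$$\tau\|\Delta\|^2\leqslant\langle\Delta,\hat x-x_I^0\rangle\leqslant\frac\varepsilon\sigma\|\Delta\|-\lambda\langle\Delta,M\bar u\rangle.\tag{8}$$
Here we dropped the nonpositive term $-\frac\lambda2\langle\Delta,M\Delta\rangle$.

Let $q^0=\Phi_I^{+,*}u$ and $q=\Phi_I^{+,*}v$. We show that
$$q=\vartheta q^0+e,\qquad |\vartheta|\leqslant1,\qquad e\in\operatorname{Im}\Phi_I,\qquad \|e\|\leqslant\frac{\varepsilon+\omega\sqrt s\,\lambda/\sigma}{\sigma^2\tau}.\tag{9}$$

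If $\langle\Delta,M\bar u\rangle\geqslant0$, then (8) gives $\|\Delta\|\leqslant\varepsilon/(\sigma\tau)$. We take $\vartheta=1$ and $e=\Phi_I^{+,*}\Delta$.

Otherwise $\bar u$ and $\Delta$ are nonzero. Let $G$ be the matrix of the quadratic form $M$ in the orthonormal pair $(\bar u/\|\bar u\|,\Delta/\|\Delta\|)$. This pair lies in $\operatorname{Im}\Phi_I^*$, so Lemma 1 applies to $G$. By (8),
$$\|\Delta\|\leqslant\frac1\tau\Big(\frac\varepsilon\sigma+\lambda\sqrt s\,|G_{12}|\Big).$$
Let $\bar q=(q+q^0)/2$. Since $\langle q-q^0,\bar q\rangle=\langle\Delta,M\bar u\rangle<0$, we can write
$$q-q^0=-2\beta\bar q+e',\qquad \beta>0,\qquad e'\perp\bar q.$$
Then $\|e'\|=\|\Delta\|\sqrt{\det G/G_{11}}$, and Lemma 1 shows that $e'$ satisfies the norm bound in (9). Solving for $q$ gives
$$q=\frac{1-\beta}{1+\beta}\,q^0+\frac{e'}{1+\beta},$$
which proves (9).

*c) Optimality and uniqueness:* The vectors $e$ and $w^\perp$ are orthogonal. By (3), (9) and (1), every $b\notin I$ satisfies
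$$\|\Phi_b^*p\|\leqslant1-\gamma+\nu\sqrt{\|e\|^2+\varepsilon^2/\lambda^2}<1.$$
So the extension of $\hat x$ by zero is a solution.

By strict convexity of the quadratic loss, any solution $x'$ has the same image under $\Phi$, hence the same $p$. It follows that $x'_{I^c}=0$ and $x'_b\in\mathbb R_+v_b$ for $b\in I$. The difference $k'=x'_I-\hat x$ then lies in $\operatorname{Ker}\Phi_I$, and $\|k'^{\tan}\|\leqslant\|\Delta\|\,\|k'\|$. If the kernel is nontrivial, (7) and (A3) force $k'=0$. The solution is therefore unique. ∎

## III. Proof of Theorem 2

*a) Upper bounds:* Take $\lambda=\sqrt2\,\nu\varepsilon/\gamma$. The hypotheses of Theorem 1 then reduce to $\tau/\varepsilon>R_1+\sqrt2R_2$, that is,
$$\frac T\varepsilon>R_1+2\sqrt2R_2+\Lambda\Big(\frac1\sigma+\frac{2\sqrt2\,\omega\nu\sqrt s}{\gamma\sigma^2}\Big).$$
Since $1/\sigma\leqslant R_2$, the right-hand side is at most
$$\Big(1+\sqrt2\,\frac{\gamma\sigma}\nu\Big)R_1+(1+2\sqrt2)R_2+8\sqrt2R_3<R_+.$$
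This proves the upper bounds in (i) and (ii).

In the setting of (iii), the ratio $\lambda/(\sigma^2T)=Y\gamma\sigma/(\omega\nu\sqrt s)$ tends to $0$, and so does $F/T$. Hence $\tau/T\to1$. Condition (1) reads
$$X^2+\Big(\frac T\tau\Big)^2\Big(Y+\frac{X\lambda}{\sigma^2T}\Big)^2<1,$$
and it eventually holds if $X^2+Y^2<1$.

*b) Common form of the examples:* Each example has a single inactive block, made of one column
$$\Phi_0=\Phi_Ic+\nu_0\zeta,$$
where $\zeta$ is a unit vector orthogonal to $\operatorname{Im}\Phi_I$. Each has $u\in\operatorname{Im}\Phi_I^*$ and $\langle c,u\rangle=1-\gamma$, so that $\mathbf{IC}(x^0)=1-\gamma$.

Suppose that, for some $\lambda>0$, a solution has block support $I$. Its restriction $\hat x$ satisfies (4) with $v_b=\hat x_b/\|\hat x_b\|$, and
$$\langle\Phi_0,p\rangle=\langle c,v\rangle+\frac{\nu_0\langle\zeta,w\rangle}\lambda\leqslant1.\tag{10}$$
In each example we deduce a lower bound on $T/\|w\|$.

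*c) Rotation:* We may assume $\kappa>1$ and $\xi<1/13$, since otherwise the lower bound in (i) is trivial. Take $s$ active blocks of size two. Each acts as $\operatorname{diag}(\sigma,\kappa_0\sigma)$ into its own coordinate plane of $\mathbb R^{2s+1}$. Define $\varphi\in(0,\pi/2)$ by $\tan^2\varphi=\kappa_0$, and set
$$u_b=(\cos\varphi,\sin\varphi),\qquad n_b=(-\sin\varphi,\cos\varphi),\qquad x_b^0=Tu_b,\qquad w=\varepsilon\zeta.$$
Then $\|\Phi_bn_b\|=\sigma\sqrt{\kappa_0}$ and $\sin\varphi\cos\varphi=\sqrt{\kappa_0}/(1+\kappa_0)$.

Let $a_1,a_2>0$ satisfy $a_1^2+a_2^2=1$ and $a_2(1-2\xi)\geqslant\sqrt2\,\xi$. Put
$$c=\frac{1-\gamma}s\,u+\frac\beta{\sqrt s}\,n,\qquad \beta=\frac{a_2(1-2\xi)\nu}{\sigma\sqrt{\kappa_0}},\qquad \nu_0=a_1(1-2\xi)\nu.$$
The first term of $c$ contributes at most $2\sigma/\sqrt s=2\xi\nu$ to $\|\Phi_0\|$. The remaining part of $\Phi_0$ has norm $(1-2\xi)\nu$. So the problem belongs to $\mathcal C$, for any $\alpha$ and $D$.

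The restricted problem splits into $s$ identical strictly convex problems. Hence $v_b=(\cos\psi,\sin\psi)$ and $\hat t_b=\hat t>0$ for all $b$. Equation (4) becomes
$$\Big(\hat t+\frac\lambda{\sigma^2}\Big)\cos\psi=T\cos\varphi,\qquad \Big(\hat t+\frac\lambda{\kappa_0^2\sigma^2}\Big)\sin\psi=T\sin\varphi.$$
Thus $\varphi<\psi<\pi/2$. Define $X$ and $Y$ by (2). The quantity $h=\sin(\psi-\varphi)$ satisfies
$$h=\theta\sin\psi\cos\psi,\qquad \theta=\frac{\lambda(1-\kappa_0^{-2})}{\sigma^2T}=(1+\kappa_0)\gamma\xi Y\leqslant3\xi Y.$$
Since $\sin\psi\cos\psi-\sin\varphi\cos\varphi=h\cos(\psi+\varphi)\geqslant-h$, we get
$$h\geqslant\frac{\theta\sin\varphi\cos\varphi}{1+\theta}\geqslant\frac{\sqrt{\kappa_0}\,\gamma\xi Y}{1+3\xi Y}.$$
Moreover,
$$\langle c,v\rangle=(1-\gamma)\cos(\psi-\varphi)+\beta\sqrt s\,h\geqslant1-\gamma+(\beta\sqrt s-1)h.$$
We have $\beta\sqrt s=a_2(1-2\xi)/(\xi\sqrt{\kappa_0})\geqslant1$. Inserting these estimates in (10) and dividing by $\gamma$ gives
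$$a_1(1-2\xi)X+\big(a_2(1-2\xi)-\sqrt2\,\xi\big)\frac Y{1+3\xi Y}\leqslant1.\tag{11}$$

For fixed $X,Y$, choose $(a_1,a_2)$ proportional to $(X,Y)$. As $\xi\to0$, the left-hand side of (11) tends to $\sqrt{X^2+Y^2}$. This proves the last assertion of (iii).

To treat all $\lambda$ with one design, take $a_1=a_2=1/\sqrt2$. Let $Y'=Y/(1+3\xi Y)$ and $S=\sqrt2/(1-4\xi)$, and note that $3\xi S<1$. Then (11) implies $X+Y'\leqslant S$, and therefore
$$\frac{R_1\varepsilon}T=2XY=\frac{2XY'}{1-3\xi Y'}\leqslant\frac{S^2/2}{1-3\xi S}=\frac1{(1-4\xi)\big(1-(4+3\sqrt2)\xi\big)}\leqslant\frac1{1-13\xi}.$$
Hence $R^\star\geqslant(1-13\xi)R_1$, which completes (i). In the limit of (iii), $R_2/R_1$ and $R_3/R_1$ tend to $0$, so (i) gives $R^\star/R_1\to1$.

*d) Shrinkage:* From now on $\xi\leqslant1/26$. Take scalar blocks, let $\Phi_I$ be $\sigma$ times an isometry, and set
$$x_I^0=T(1,\dots,1),\qquad c=\frac{1-\gamma}s\,u,\qquad \nu_0=\frac\nu2,\qquad w=\varepsilon\zeta.$$
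Then $\|\Phi_0\|\leqslant\xi\nu+\nu/2\leqslant\nu$. The restricted solution is a soft thresholding, so support $I$ requires $\lambda<\sigma^2T$ and gives $v=u$. Condition (10) requires $\lambda\geqslant\nu\varepsilon/(2\gamma)$. Hence $R^\star\geqslant R_2/2$.

*e) Kernel:* Let $\alpha\leqslant1/2$, $D\geqslant4$ and $s'=s-3\geqslant s/4$. Take three active blocks of sizes $1,2,2$, followed by $s'$ scalar blocks. With semicolons separating these four groups of coordinates, define
$$\begin{aligned}
x_I^0&=(T;\ T,0;\ DT,0;\ T,\dots,T), & k^0&=(1;\ -1,0;\ 0,2\alpha;\ 0,\dots,0),\\
g&=(0;\ 0,1;\ 0,0;\ 0,\dots,0), & j&=(0;\ 0,0;\ 0,0;\ 1,\dots,1)/\sqrt{s'}.
\end{aligned}$$
The vectors $k^0,g,j$ are mutually orthogonal, and $u\perp k^0$. Let $P$ be the orthogonal projector onto $(k^0)^\perp$, and set
$$M=\mu_0P+\mu_1(gj^*+jg^*),\qquad \mu_0+\mu_1=\sigma^{-2},\qquad \mu_0-\mu_1=(\kappa_0\sigma)^{-2}.$$
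Note that $\omega/\sigma^2\leqslant\mu_1<\mu_0$.

Let $\Phi_I$ be $(M^+)^{1/2}$ with a zero row appended. Its nonzero singular values lie in $[\sigma,\kappa_0\sigma]$ and its kernel is $\mathbb Rk^0$. Assumption (A3) holds because $2\alpha/\sqrt{2+4\alpha^2}\geqslant\alpha$. Finally, take
$$c=\frac{1-\gamma}{\sqrt{s'}}\,j,\qquad \nu_0=\frac\nu2,\qquad w=\frac\varepsilon{\sqrt2}\Big(\zeta-\frac{\Phi_Ig}{\|\Phi_Ig\|}\Big).$$
Then $\|\Phi_0\|\leqslant4\xi\nu+\nu/2\leqslant\nu$, so the problem belongs to $\mathcal C$. Also $\|w\|=\varepsilon$ and $\Phi_I^+w=-\eta_0g$, with $\eta_0\geqslant\varepsilon/(2\sqrt2\,\sigma)$.

The vector $\tilde x=\hat x+\lambda\mu_0v$ has block directions $v_b$ and block norms larger than $\lambda\mu_0$. By (4), for some real $\rho$,
$$\tilde x=x_I^0-\eta_0g-\lambda\mu_1\big(\langle j,v\rangle g+\langle g,v\rangle j\big)+\rho k^0.$$
Each of the last $s'$ coordinates of $\tilde x$ is at least $T-\lambda\mu_1>-\lambda\mu_0$, and is therefore positive. Thus $\langle j,v\rangle=\sqrt{s'}$, and (10) gives $\lambda\geqslant\nu\varepsilon/(2\sqrt2\,\gamma)$.

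The first three blocks of $\tilde x$ are $(T+\rho;\ T-\rho,-\eta;\ DT,2\alpha\rho)$, where
$$\eta=\eta_0+\lambda\mu_1\sqrt{s'}\geqslant\frac\varepsilon{4\sqrt2}\Big(\frac1\sigma+\frac{\omega\nu\sqrt s}{\gamma\sigma^2}\Big).\tag{12}$$
Since $v\in\operatorname{Im}\Phi_I^*$, we have $\langle v,k^0\rangle=0$, that is,
$$\operatorname{sign}(T+\rho)-\frac{T-\rho}{\sqrt{(T-\rho)^2+\eta^2}}+\frac{4\alpha^2\rho}{\sqrt{D^2T^2+4\alpha^2\rho^2}}=0.$$
The value $\rho=-T$ is excluded because the first block is nonzero. For $\rho<-T$, all three terms are negative. So $\rho>-T$.

Put $\delta=4\alpha^2/D\leqslant1/4$. For $\rho>-T$, the left-hand side is strictly larger than
$$1-\Big(1+\frac{\eta^2}{4T^2}\Big)^{-1/2}-\delta.$$
If $\eta\geqslant4T\sqrt\delta$, this quantity is nonnegative, because
$$(1+4\delta)(1-\delta)^2=1+\delta(2-7\delta+4\delta^2)\geqslant1.$$
Hence $\eta<4T\sqrt\delta=8\alpha T/\sqrt D$. With (12), this gives $T/\varepsilon>R_3/(32\sqrt2)$, and so $R^\star\geqslant R_3/46$.

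*f) Conclusion:* Under the hypotheses of (ii), and recalling that $R_3=0$ when $\alpha=\infty$, the three examples give
$$R_1\leqslant2R^\star,\qquad R_2\leqslant2R^\star,\qquad R_3\leqslant46R^\star.$$
Adding these inequalities proves the lower bound in (ii). ∎
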